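# A short proof of the Mendelson–Paouris inequality for unconditional log-concave measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_N$ be independent samples from an isotropic, unconditional, log-concave measure on $\mathbb R^n$, and let $T\subset\mathbb R^n$ be bounded and symmetric. We give a short proof of the bounds of Mendelson and Paouris on the linear and quadratic empirical processes indexed by $T$, both in expectation and with high probability. The main step shows that a shifted square root of the quadratic process satisfies the same increment estimate as the linear process. As in the earlier proofs, we use Talagrand's theorem on exponential processes. The rest is elementary.

**Résumé**

Nous donnons une preuve courte des estimations de Mendelson et Paouris pour les processus empiriques linéaire et quadratique associés à une mesure log-concave, isotrope et inconditionnelle, et indexés par une partie bornée et symétrique de $\mathbb R^n$. Hormis le théorème de Talagrand sur les processus exponentiels, déjà utilisé dans les preuves antérieures, l'argument est élémentaire.

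## 1. Introduction

This note gives a short proof of a theorem of Mendelson and Paouris [12, Theorem 1.8] on the empirical mean and covariance of an unconditional log-concave random vector.

**Definition 1.1** Let $X=(x_1,\dots,x_n)$ have law $\mu$, and write $|\cdot|$ for the Euclidean norm. We call $\mu$ *unconditional* if it is invariant under changes of sign of the coordinates, and *isotropic* if it is symmetric and $\mathbb E\langle X,t\rangle^2=|t|^2$ for all $t$. We call it *log-concave* if $\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$ for all nonempty Borel sets $A,B$ and all $0<\lambda<1$.

Throughout, $\mu$ has these three properties, $X_1,\dots,X_N$ are independent copies of $X$, and $\Gamma$ is the $N\times n$ matrix with rows $X_i$. The letters $c,C,c_1,\dots$ denote positive absolute constants. For a nonempty set $T\subset\mathbb R^n$, the two quantities of interest are
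$$
\Big\|\sum_{i=1}^N X_i\Big\|_{T^\circ}=\sup_{t\in T}\sum_{i=1}^N\langle X_i,t\rangle
\qquad\text{and}\qquad
\sup_{t\in T}|Q_t|,\quad\text{where } Q_t=|\Gamma t|^2-N|t|^2 .
$$

**Question 1.2** Can the quadratic process $(Q_t)$ be controlled by the same chaining argument as the linear one?

Consider the linear process first. Let $Z$ have independent, symmetric exponential coordinates of variance $1$, and put
$$
E(T)=\mathbb E\sup_{t\in T}\langle Z,t\rangle,\qquad d_2(T)=\sup_{t\in T}|t|,\qquad d_\infty(T)=\sup_{t\in T}\|t\|_\infty .
$$
By a theorem of Bobkov and Nazarov [2], the tails of $\langle X,t\rangle$ are governed by the norms
$$
\|t\|_{[u]}=\sqrt u\,|t|+u\|t\|_\infty,\qquad u>0 .
$$
Latała [7] showed that $\mathbb E\|X\|_{T^\circ}\le CE(T)$. One passes from the tail estimate to this bound through Talagrand's functionals.

**Definition 1.3** A sequence $(T_s)_{s\ge0}$ of subsets of a metric space $(T,\rho)$ is *admissible* if $|T_0|=1$ and $|T_s|\le 2^{2^s}$. For $\alpha=1,2$, set
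$$
\gamma_\alpha(T,\rho)=\inf\,\sup_{t\in T}\sum_{s\ge0}2^{s/\alpha}\rho(t,T_s),
$$
with the infimum over admissible sequences.

**Theorem 1.4** (Talagrand [15], [16, Theorem 5.2.7]) *Every finite nonempty $T\subset\mathbb R^n$ satisfies $\gamma_2(T,|\cdot|)+\gamma_1(T,\|\cdot\|_\infty)\le CE(T)$.*

The quadratic process is harder, because the tail of $\langle X,t\rangle^2$ may decay as slowly as $\exp(-c\sqrt y)$. The bounds of [9, 11] involve the $\psi_2$ metric, which may be infinite here.

Mendelson and Paouris announced the bound in terms of $E(T)$ in [12] and proved it in [13]; see also [17, Theorem 9.3.1]. The simplest earlier proof we know is Mendelson's [10, Theorem 1.13 and (1.14)]. The arguments of [10, 13] rely on Theorem 1.4 and have three further stages:

- a symmetrization;
- a decomposition of the random set $\Gamma T$, based on the order statistics of the links of a chain;
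- a chaining argument designed for the Bernoulli process indexed by coordinatewise squares or products of elements of $\Gamma T$.

We replace all three by one inequality for a fixed pair of vectors. Here is the theorem to be proved.

**Theorem 1.5** (Mendelson–Paouris) *Let $\mu$ be an isotropic, unconditional, log-concave measure on $\mathbb R^n$, let $N\ge1$, and let $T\subset\mathbb R^n$ be nonempty, bounded and symmetric. Then, with an absolute constant $C$,*
$$
\mathbb E\Big\|\sum_{i=1}^NX_i\Big\|_{T^\circ}\le C\sqrt N\,E(T),
\qquad
\mathbb E\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-|t|^2\Big|\le C\Big(d_2(T)\frac{E(T)}{\sqrt N}+\frac{E(T)^2}{N}\Big).
$$
*Moreover, let $u\ge1$ and $R_u=E(T)+\sqrt u\,d_2(T)+u\,d_\infty(T)$. Each of the following holds with probability at least $1-e^{-u}$:*
$$
\Big\|\sum_{i=1}^NX_i\Big\|_{T^\circ}\le C\sqrt N\,R_u,
\qquad
\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-|t|^2\Big|\le C\Big(d_2(T)\frac{R_u}{\sqrt N}+\frac{R_u^2}{N}\Big).
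\tag{1}
$$

Boundedness is no restriction, since $E(T)=\infty$ for an unbounded symmetric set. The inequality for a fixed pair is the following.

**Lemma 1.6** *For $\mu$ as above, $v,w\in\mathbb R^n$ and $u\ge1$, with probability at least $1-3e^{-u}$,*
$$
\big|\langle\Gamma v,\Gamma w\rangle-N\langle v,w\rangle\big|\le C\|v\|_{[u]}\big(\sqrt N|w|+|\Gamma w|\big).
$$

The random term $|\Gamma w|$ absorbs the heavy tail of the product. It then cancels when one takes increments of
$$
Y_t=\big(2Nd_2(T)^2+Q_t\big)^{1/2}.
$$
Thus $(Y_t)$ obeys the increment estimate of a linear process, which answers Question 1.2. The structure theorem for $\Gamma T$ in [12, Theorem 1.9] is neither used nor reproved.

Several ideas come from earlier work. Taking square roots before chaining goes back at least to Schechtman [14]. The closest model for our argument is the proof of Liaw, Mehrabian, Plan and Vershynin [8] that $|\Gamma t|-\sqrt N|t|$ has subgaussian increments when the rows are subgaussian. Diao, Hu, Ulyanov and Wang [5] treat $\psi_1$ rows in the same spirit, but their bound involves $\gamma_1(T,|\cdot|)$. On the sphere this is of order $n$, whereas $E(S^{n-1})\le\sqrt n$.

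Applying the Cauchy–Schwarz inequality to the large terms of a product is also done in [10], and our treatment of the small terms is a variant of Catoni's truncation [4]. What we add is Lemma 1.6 and its use with the shifted square root.

## 2. Preliminaries

Both lemmas of this section are known. We include their proofs so that Theorem 1.4 is the only substantial result taken on trust. The first is the Bobkov–Nazarov estimate [2]; a proof close to the one below appears in [1, Lemma 2.2].

**Lemma 2.1** *Let $S=N^{-1/2}\sum_{i=1}^NX_i$. For all $t\in\mathbb R^n$ and $u>0$,*
$$
\Pr\big(|\langle S,t\rangle|>12\|t\|_{[u]}\big)\le2e^{-u}.
$$
*In particular, this holds for $S=X$, and $\|\langle X,t\rangle\|_{L_8}\le c|t|$.*

**Proof.** The function $H(w)=\Pr(x_j\ge w_j\text{ for all }j)$ is log-concave on $\mathbb R^n$, by Definition 1.1 applied to translates of the positive orthant. An isotropic log-concave measure has a density [3], so $H(0)=2^{-n}$ and $H>0$ near $0$. A supporting hyperplane of $\log H$ at $0$ gives a vector $y$ such that $H(w)\le2^{-n}e^{-\langle y,w\rangle}$ for all $w$.

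By unconditionality and Chebyshev's inequality,
$$
H(-2e_j)=2^{1-n}\Pr(x_j\ge-2)\ge\tfrac74\,2^{-n}.
$$
Hence $y_j\ge\frac12\log\frac74\ge\frac14$, and for $w\in\mathbb R_+^n$,
$$
\Pr(|x_j|\ge w_j\text{ for all }j)=2^nH(w)\le e^{-\sum_jw_j/4}.
$$
Integrating this bound gives $\mathbb E\prod_jx_j^{2k_j}\le\prod_j(2k_j)!\,4^{2k_j}$ for all integers $k_j\ge0$. So if $\|t\|_\infty\le1/6$, then
$$
\mathbb Ee^{\langle X,t\rangle}=\mathbb E\prod_j\cosh(t_jx_j)\le\prod_j(1-16t_j^2)^{-1}\le e^{32|t|^2}.
$$
By independence, the same bound holds with $S$ in place of $X$.

For $t\ne0$, take $\lambda=u/(6\|t\|_{[u]})$. Then $\lambda\|t\|_\infty\le1/6$ and $32\lambda^2|t|^2\le u$, so $\mathbb Ee^{\pm\lambda\langle S,t\rangle}\le e^u$. Markov's inequality gives the tail bound. The $L_8$ bound follows because $\|t\|_{[u]}\le2u|t|$ for $u\ge1$. ∎

The second lemma is Theorem 1.4 combined with the usual generic chaining bound [16], with the deviation term of Dirksen [6, Theorem 3.5].

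**Lemma 2.2** *Let $T\subset\mathbb R^n$ be finite with $0\in T$. Let $(W_t)_{t\in T}$ be a process with $W_0=0$ and*
$$
\Pr\big(|W_t-W_{t'}|>\|t-t'\|_{[u]}\big)\le3e^{-u}\qquad(t,t'\in T,\ u\ge1).
\tag{2}
$$
*Then, for every $u\ge1$, we have $\sup_{t\in T}|W_t|\le CR_u$ with probability at least $1-e^{-u}$.*

**Proof.** Take optimal admissible sequences $(A_s)$ and $(B_s)$ for the two functionals in Theorem 1.4, with $A_s=B_s=T$ for large $s$. Given $t$ and $s$, let $a\in A_s$ and $b\in B_s$ be nearest to $t$ in $|\cdot|$ and $\|\cdot\|_\infty$ respectively. Let $\pi_st$ minimize
$$
\phi(x)=2^{s/2}|x-a|+2^s\|x-b\|_\infty
$$
over $T$, with the choice depending only on $(s,a,b)$. Then $\pi_s$ takes at most $4^{2^s}$ values, and $\pi_st=t$ for large $s$. Also, $\|t-\pi_st\|_{[2^s]}\le\phi(t)+\phi(\pi_st)\le2\phi(t)$. By Theorem 1.4,
$$
\sup_{t\in T}\sum_{s\ge0}\|t-\pi_st\|_{[2^s]}\le cE(T).
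$$

Choose $m\ge0$ with $u\le2^m<2u$, and start each chain at the origin by resetting $\pi_{m-1}t=0$. At level $s\ge m$ there are at most $8^{2^s}$ pairs $(\pi_{s-1}t,\pi_st)$. Apply (2) to each with parameter $5\cdot2^s$. The total probability of failure is at most
$$
3\sum_{s\ge m}(8e^{-5})^{2^s}\le3e^{-u}\sum_{k\ge1}(8e^{-4})^k\le e^{-u}.
$$
Outside this event, every $t\in T$ satisfies
$$
|W_t|\le5\sum_{s\ge m}\|\pi_st-\pi_{s-1}t\|_{[2^s]}
\le5\|\pi_mt\|_{[2^m]}+15\sum_{s\ge m}\|t-\pi_st\|_{[2^s]}\le CR_u .\qquad∎
$$

## 3. The quadratic process

**Proof of Lemma 1.6.** We may assume $v,w\ne0$. Put $a_i=\langle X_i,v\rangle$ and $b_i=\langle X_i,w\rangle$, so that $\mathbb Ea_ib_i=\langle v,w\rangle$. By Lemma 2.1 and the Cauchy–Schwarz inequality, $\|a_ib_i\|_{L_4}\le K:=c^2|v||w|$. Set
$$
\xi_i=\sqrt{\frac uN}\,\frac{a_ib_i}K,\qquad I=\{i:|\xi_i|>1\}.
$$
Then $\mathbb E\xi_i^2\le u/N$ and $\Pr(i\in I)\le\mathbb E\xi_i^4\le(u/N)^2$.

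*The terms outside $I$.* For every real $x$ we have $\exp(x\mathbf 1_{\{|x|\le1\}})\le1+x+x^2$. Therefore
$$
\mathbb E\exp\big(\pm(\xi_i\mathbf 1_{\{i\notin I\}}-\mathbb E\xi_i)\big)\le e^{u/N}.
$$
By independence and Markov's inequality, $|\sum_{i\notin I}\xi_i-N\mathbb E\xi_1|\le2u$ with probability at least $1-2e^{-u}$. That is,
$$
\Big|\sum_{i\notin I}a_ib_i-N\langle v,w\rangle\Big|\le2K\sqrt{uN}\le2c^2\|v\|_{[u]}\sqrt N|w|.
\tag{3}
$$

*The terms in $I$.* Define $h_i\ge0$ by
$$
|a_i|=12\big(\sqrt{h_i}\,|v|+h_i\|v\|_\infty\big).
$$
Lemma 2.1 says that $\Pr(h_i>y)\le2e^{-y}$ for all $y>0$, so $\mathbb Ee^{h_i/2}\le3$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\exp\big(\tfrac14h_i\mathbf 1_{\{i\in I\}}\big)\le1+\sqrt{3\Pr(i\in I)}\le e^{2u/N}.
$$
The variable $h_i\mathbf 1_{\{i\in I\}}$ depends only on $X_i$. By independence and Markov's inequality, $\sum_{i\in I}h_i\le12u$ with probability at least $1-e^{-u}$. On this event, the triangle inequality in $\ell_2$ gives
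$$
\Big(\sum_{i\in I}a_i^2\Big)^{1/2}\le12|v|\Big(\sum_{i\in I}h_i\Big)^{1/2}+12\|v\|_\infty\sum_{i\in I}h_i\le144\|v\|_{[u]}.
$$
Hence $|\sum_{i\in I}a_ib_i|\le144\|v\|_{[u]}|\Gamma w|$. Adding this to (3) proves the lemma. ∎

**Proof of Theorem 1.5.** Both processes are continuous in $t$ and vanish at $0$. Since $T$ is symmetric, adding $0$ to it changes neither $E(T)$ nor the suprema. By monotone approximation, we may assume that $T$ is finite, symmetric and contains $0$, and that $d=d_2(T)>0$.

By Lemma 2.1, the process $W_t=\langle S,t\rangle/12$ satisfies (2). Lemma 2.2 then gives the first bound in (1).

For the second bound, recall that $Y_t=(2Nd^2+Q_t)^{1/2}$, and note that $Y_t^2\ge Nd^2+|\Gamma t|^2$ on $T$. Fix $t,t'\in T$ and put $v=t-t'$ and $w=t+t'$. Then
$$
(Y_t-Y_{t'})(Y_t+Y_{t'})=\langle\Gamma v,\Gamma w\rangle-N\langle v,w\rangle,
\qquad
Y_t+Y_{t'}\ge\max\big\{\sqrt N|w|,\,|\Gamma w|\big\}.
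$$
So Lemma 1.6 gives
$$
|Y_t-Y_{t'}|\le2C\|t-t'\|_{[u]}
$$
with probability at least $1-3e^{-u}$. Thus $(Y_t-Y_0)/(2C)$ satisfies (2). By Lemma 2.2, $\sup_{t\in T}|Y_t-Y_0|\le c_1R_u$ with probability at least $1-e^{-u}$. Since $Y_0=d\sqrt{2N}$, on that event every $t\in T$ satisfies
$$
|Q_t|=\big|2Y_0(Y_t-Y_0)+(Y_t-Y_0)^2\big|\le2c_1d\sqrt{2N}\,R_u+c_1^2R_u^2.
$$
Dividing by $N$ completes the proof of (1).

Finally, $\mathbb E\langle Z,t\rangle^4\le6|t|^4$, so Hölder's inequality gives $\mathbb E|\langle Z,t\rangle|\ge|t|/\sqrt6$. By the symmetry of $T$, it follows that $d_\infty(T)\le d_2(T)\le\sqrt6\,E(T)$. Hence $R_u\le6uE(T)$ for $u\ge1$, and integrating (1) in $u$ yields both bounds in expectation. ∎

**Remark 3.1** With probability at least $1-e^{-u}$, we have bounded $N^{-1}\sup_{t\in T}|Q_t|$ by
$$
C\Big(u\,d_2(T)\frac{E(T)}{\sqrt N}+u^2\frac{E(T)^2}N\Big),
$$
as in [10]. The power $u^2$ cannot be lowered: for $n=N=1$, $X=Z$ and $T=\{\pm1\}$, one has $\Pr(X^2>u^2/2)=e^{-u}$. In particular, the factor printed in Theorem B of the arXiv version of [13], which is $u^{3/2}$ in our parametrization, is too small for the second term.

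We close by recovering two known consequences, both noted in [12].

First, let $N\ge n$, and take $T=S^{n-1}$ and $u=\sqrt n$. Then $R_u\le3\sqrt n$. So with probability at least $1-e^{-\sqrt n}$, every singular value of $N^{-1/2}\Gamma$ is within $c\sqrt{n/N}$ of $1$.

Second, let $T\neq\{0\}$ be bounded, convex and symmetric. Apply (1) to $T\cap rS^{n-1}$, if it is nonempty, with $r=c_2E(T)/\sqrt N$ and $u=c_3\sqrt N$. Here $c_2$ is large, $c_3$ is small, and we assume $N\ge c_3^{-2}$. The quadratic deviation is then smaller than $r^2$, so $\ker\Gamma$ misses $T\cap rS^{n-1}$. By convexity, $\operatorname{diam}(T\cap\ker\Gamma)\le2c_2E(T)/\sqrt N$ with probability at least $1-e^{-c_3\sqrt N}$.
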